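\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Hel}{Hel}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\title[Separation rates for clustering diffusion processes]{Minimax separation rates for clustering diffusion processes with unknown state-dependent volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
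\begin{abstract}
We observe $J$ independent $d$-dimensional diffusions at $n$ equidistant times in a fixed interval. They form an unknown number of clusters, each with its own unknown Lipschitz drift and diffusion matrix, and the local variances of different clusters differ by at least $\delta$. For processes with a common initial value, we determine the smallest order of $\delta$ at which the clusters can be recovered, for every $d$ and every growth rate of $J$. For fixed $J$ it is $n^{-1/2}$, $(\log n/n)^{1/2}$, $n^{-3/8}$ and $n^{-1/4}(\log n)^{-1/2}$ in dimensions one to four, and $n^{-1/4}$ in all higher dimensions. The rate $n^{-1/2}$ of the constant volatility model survives if and only if $J\gtrsim\log n$ when $d=2$, and $J\gtrsim n^{(d-2)/4}$ when $d\geq3$. We also find the rate for arbitrary initial laws and growing $J$, up to a logarithmic factor when $d=6$. For $d\geq5$ it has a floor that no sampling frequency removes.
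\end{abstract}
\maketitle

\section{Introduction}
Model-based clustering groups time series according to the dynamics that generate them. Its basic theoretical question is how different two dynamics must be before the groups can be found. For mixtures of ergodic Markov chains on a finite state space, see Kausik et al.\ \cite{KTT} and Lee et al.\ \cite{LJPY}; for nonparametric regression curves, see Vogt and Linton \cite{VL}. In these settings the series explore a common part of the state space, on which they can be compared.

For diffusion processes, De Gregorio and Iacus \cite{DI} clustered paths through estimated Markov operators, Delattre et al.\ \cite{DGS} used random effects in the drift, and Denis et al.\ \cite{DDET} studied supervised classification by the drift. Recently, Kusano and Uchida \cite{KU} showed that high-frequency data on a fixed interval suffice to cluster a \emph{fixed} number $J$ of scalar diffusions with constant volatilities $\sigma_1<\cdots<\sigma_{G^*}$, with $G^*$ unknown. Each path estimates its own volatility with an error of order $n^{-1/2}$, and this sets the resolution of their model. They left state-dependent volatility open.

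With state dependence, a path may look volatile because of its cluster or because of where it went. A scalar path determines its volatility function on the interval that it visits; see Florens-Zmirou \cite{FZ} and Hoffmann \cite{Ho}. These methods rest on local time and are confined to $d=1$, as Gloter and Yoshida \cite{GY} point out. Rates for estimation from many paths with the same law are given in \cite{EM} and, for $d\geq2$, in \cite{NN}. In a clustering problem, however, we do not know which paths may be pooled, and for $d\geq2$ each path visits only a null set. We know of no earlier separation rate for this problem in any dimension.

In this paper we determine the rate for Lipschitz coefficients. When the processes have a common initial value, it is $n_{\rm eff}^{-1/2}$, where
\[
n_{\rm eff}\asymp\text{the expected number of observations of one path within distance $n^{-1/4}$ of another path.}
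\]
This holds for all $d$ and $J$, with the number of clusters, the drifts and the diffusion matrices all unknown. The critical dimensions two and four of Brownian intersection theory \cite{DEK,La} thus become critical for clustering. With arbitrary initial laws a further transition occurs at $d=6$.

The upper bound compares squared increments of two paths at nearby states. Matching on a covariate is a classical device; see, e.g., Hall et al.\ \cite{HHS}. Here the total weight of the matches is a smoothed intersection local time \cite{GHR}. Bounding the matching bias by the bandwidth would give only $n^{-1/3}$ for $d=3$ and fixed $J$. We reach $n^{-3/8}$ by writing the bias as a commutator acting on two occupation measures and showing that most of it cancels. For the lower bound we construct a multiscale random volatility function that absorbs a change of level along one path, except where that path comes close to the others.

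Section \ref{model} describes the model. Section \ref{main} defines the estimator and states the results, which are proved in Section \ref{proofs}. Two auxiliary lemmas are proved in the Appendix.

\section{Model, notation and assumptions}\label{model}
Fix integers $d\geq1$ and $M\geq2$, and constants $L\geq2$ and $0<\alpha\leq1/3$. Let $J=J_n\geq2$ be any sequence of integers, bounded or not. The $j$-th process has an unknown label $z_j\in\{1,\ldots,G^*\}$ and solves
\[
dX_{j,t}=b_{z_j}(X_{j,t})\,dt+a_{z_j}(X_{j,t})^{1/2}\,dW_{j,t},\qquad X_{j,0}\sim\nu_{z_j},
\]
in $\R^d$. The initial values and the Wiener processes are all independent. We observe $X_{j,t_i}$ for $t_i=i/n$, $0\leq i\leq n$ and $1\leq j\leq J$. As in \cite{KU}, the labels are treated as fixed. Set
\[
S_g=\{j\mid z_j=g\},\qquad v_g(x)=d^{-1}\tr a_g(x).
\]
We call $v_g$ the local variance of cluster $g$. For $0<\delta\leq1$ we make the following assumptions.
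\begin{enumerate}
\item[{\bf[A1]}] For all $g,x,y$, we have $L^{-1}\mathbb I_d\leq a_g(x)\leq L\mathbb I_d$, $|b_g(0)|\leq L$ and
\[
\|a_g(x)-a_g(y)\|_{\rm op}+|b_g(x)-b_g(y)|\leq L|x-y|.
\]
\item[{\bf[A2]}] $1\leq G^*\leq M$, and $|S_g|\geq\alpha J$ for $g=1,\ldots,G^*$.
\item[{\bf[A3]}] $v_{g+1}(x)-v_g(x)\geq\delta$ for all $x\in\R^d$ and $g<G^*$.
\end{enumerate}
Let $\mathcal P^{\rm c}(\delta)$ be the class of models satisfying {\bf[A1]}--{\bf[A3]} in which all processes have a common initial value, taken to be $0$. Let $\mathcal P^{\rm a}(\delta)$ be the larger class in which the initial laws are arbitrary subject to $\int|x|^2\nu_g(dx)\leq L$.

\begin{remark}
By continuity, {\bf[A3]} holds after relabeling whenever $|v_g-v_{g'}|\geq\delta$ everywhere for all $g\neq g'$. The gaps need not be constant, and each $v_g$ may vary by much more than $\delta$.
\end{remark}

The risk of an estimator $(\hat G,\hat z)$ is
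\[
\mathcal R(\hat G,\hat z)=\PP(\hat G\neq G^*)+\frac1J\sum_{j=1}^J\PP(\hat z_j\neq z_j).
\]
For bounded $J$, vanishing risk means that all labels are correct with probability tending to one.

We write $K_\rho$ for the density of $N_d(0,\rho^2\mathbb I_d)$ and set $\chi(x)=e^{-|x|}$. The total variation and Hellinger distances are denoted by $\TV$ and $\Hel$. Positive constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,L,M,\alpha$ unless stated otherwise. The constants $c_R$ may also depend on $R$.

\section{Main results}\label{main}
Put $r=n^{-1/4}$. For $0<\rho\leq1$, define
\[
\kappa(\rho)=\begin{cases}1&(d=1),\\ \log(e/\rho)&(d=2),\\ \rho^{2-d}&(d\geq3),\end{cases}
\qquad u(\rho)=1\wedge\frac J{\kappa(\rho)},\qquad
\tau(\rho)=\begin{cases}u(\rho)&(d\leq3),\\ u(\rho)\log(e/u(\rho))&(d=4),\\ u(\rho)^{2/(d-2)}&(d\geq5).\end{cases}
\]
The two separation rates are
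\[
\delta_n^{\rm c}=\{n\tau(r)\}^{-1/2},\qquad
\delta_n^{\rm a}=\begin{cases}\{nu(r)\}^{-1/2}&(d\leq4),\\ \{nu(r)\}^{-1/2}\vee J^{-1}&(d=5),\\ n^{-1/2}\vee J^{-2/(d-2)}&(d\geq6).\end{cases}
\]
Both equal $n^{-1/2}$ if $J\geq\kappa(r)$, which is always the case for $d=1$. For $J\leq\kappa(r)$ their orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
&$\delta_n^{\rm c}$&$\delta_n^{\rm a}$\\ \hline\hline
$d=2$&$(\log n)^{1/2}(nJ)^{-1/2}$&$(\log n)^{1/2}(nJ)^{-1/2}$\\
$d=3$&$n^{-3/8}J^{-1/2}$&$n^{-3/8}J^{-1/2}$\\
$d=4$&$n^{-1/4}\{J\log(e\sqrt n/J)\}^{-1/2}$&$n^{-1/4}J^{-1/2}$\\
$d=5$&$n^{-1/4}J^{-1/3}$&$n^{-1/8}J^{-1/2}\vee J^{-1}$\\
$d\geq6$&$n^{-1/4}J^{-1/(d-2)}$&$J^{-2/(d-2)}$
\end{tabular}
\end{center}

We first construct the estimator, for large $n$. Paths are compared on time windows $[\theta,2\theta]$ with
\[
\theta\in\Theta=\{4^l/n\mid l\in\mathbb N\}\cap[r^2,1/2].
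\]
Let $\theta_+=\max\Theta$, so that $\theta_+>1/8$. For a bandwidth $\rho$, set
\[
Q_{j,i}=\frac nd|X_{j,t_{i+1}}-X_{j,t_i}|^2,\qquad
\Psi_\theta(x,y)=\theta^{d/2}\chi(x/\sqrt\theta)\chi(y/\sqrt\theta)K_\rho(x-y).
\]
Given probability weights $(\omega_\theta)_{\theta\in\Theta}$, define the antisymmetric matrix $U=\sum_\theta\omega_\theta U^\theta$ by
\begin{equation}\label{U}
U^\theta_{jk}=\frac1{(n\theta)^2}\sum_{t_i,t_{i'}\in[\theta,2\theta)}\Psi_\theta(X_{j,t_i},X_{k,t_{i'}})\,(Q_{j,i}-Q_{k,i'}).
\end{equation}
We aggregate these comparisons by a contrast of Kemeny type \cite{Ke}, and select the number of clusters by a penalty $\lambda_n>0$:
\[
\mathbf H_n(\zeta)=\frac1{J^2}\sum_{j,k}\one_{\{\zeta_j>\zeta_k\}}U_{jk},\qquad
\mathbf F_n(G)=-\max_{\zeta\in\{1,\ldots,G\}^J}\mathbf H_n(\zeta)+\lambda_nG.
\]
Let $\hat G_n$ minimize $\mathbf F_n$ over $\{1,\ldots,M\}$, and let $\hat z$ be a corresponding maximizer of $\mathbf H_n$. The bandwidth and the weights are chosen in one of two ways.
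\begin{enumerate}
\item[{\bf(c)}] Take $\rho=r$. For $d\leq3$, take $\omega_\theta$ proportional to $\theta$. For $d\geq4$, let $\theta_-$ be the least element of $\Theta$ that is at least $u(r)^{2/(d-2)}$, or $\theta_+$ if there is none. Take $\omega$ uniform on $\Theta\cap[\theta_-,\theta_+]$ if $d=4$, and $\omega_{\theta_-}=1$ if $d\geq5$.
\item[{\bf(a)}] Take $\omega_{\theta_+}=1$. Take $\rho=r$ if $d\leq4$, $\rho=r\vee(\lambda_n/J)^{1/2}$ if $d=5$, and $\rho=r\vee J^{-1/(d-2)}$ if $d\geq6$.
\end{enumerate}
Writing $\delta_n^*$ for $\delta_n^{\rm c}$ or $\delta_n^{\rm a}$ accordingly, we impose the following condition on the penalty and the gap $\delta_n$.
\begin{enumerate}
\item[{\bf[B]}] $\lambda_n/\delta_n^*\to\infty$ and $\lambda_n/\delta_n\to0$ as $n\to\infty$.
\end{enumerate}
Such a penalty exists exactly when $\delta_n/\delta_n^*\to\infty$.

\begin{theorem}\label{upper}
Use the choice {\bf(c)} and suppose that {\bf[B]} holds. Then, as $n\to\infty$,
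\[
\sup_{\mathcal P^{\rm c}(\delta_n)}\mathcal R(\hat G_n,\hat z)\longrightarrow0.
\]
\end{theorem}

Below this rate, no method improves on guessing.

\begin{theorem}\label{lower}
Suppose that $\delta_n/\delta_n^{\rm c}\to0$. Then
\begin{equation}\label{lb}
\inf_{\tilde z}\sup_{\mathcal P^{\rm c}(\delta_n)}\frac1J\sum_{j=1}^J\PP(\tilde z_j\neq z_j)\geq\frac{\lfloor J/2\rfloor}J-o(1),
\end{equation}
where the infimum is over all estimators. This holds even if it is known that $G^*=2$, $|S_1|=\lfloor J/2\rfloor$, $b_g=0$, $a_g=v_g\mathbb I_d$ and $v_2=v_1+\delta_n$. If $J$ is bounded, then for any test of $G^*=1$ against $G^*=2$ the two maximal error probabilities have sum at least $1-o(1)$.
\end{theorem}

\begin{corollary}
For a common initial value and fixed $J$, the minimax separation rate is
\[
n^{-1/2},\qquad(\log n/n)^{1/2},\qquad n^{-3/8},\qquad n^{-1/4}(\log n)^{-1/2},\qquad n^{-1/4}
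\]
for $d=1$, $2$, $3$, $4$ and $d\geq5$, respectively. For general $J$, it is of order $n^{-1/2}$ if and only if $\liminf J/\kappa(n^{-1/4})>0$.
\end{corollary}

Next, we consider arbitrary initial laws. A few paths started at different points may never come close, so the upper bound is stated for growing $J$.

\begin{theorem}\label{arb}
(i) Suppose that $J\to\infty$, and that $J/\log n\to\infty$ if $d=4$. With the choice {\bf(a)} and under {\bf[B]},
\[
\sup_{\mathcal P^{\rm a}(\delta_n)}\mathcal R(\hat G_n,\hat z)\longrightarrow0.
\]
(ii) Let $J$ be arbitrary. Suppose that $\delta_n/\delta_n^{\rm a}\to0$ if $d\neq6$, and that $(\log n)^{3/2}\delta_n/\delta_n^{\rm a}\to0$ if $d=6$. Then the conclusions of Theorem \ref{lower} hold for $\mathcal P^{\rm a}(\delta_n)$.
\end{theorem}

\begin{remark}
By Theorem \ref{arb}, resolving a gap $\delta$ takes at least of the order of $\delta^{-1}$ paths when $d=5$, and $\delta^{-(d-2)/2}$ paths when $d\geq7$, however often they are sampled. We have not closed the logarithmic gap at $d=6$. Theorems \ref{upper} and \ref{lower} have no such gap.
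\end{remark}

\begin{remark}
For $G=2$, antisymmetry gives $\mathbf H_n(\zeta)=J^{-2}\sum_{j:\zeta_j=2}\sum_kU_{jk}$. The maximizer is then read off from the signs of the row sums of $U$. For $M\geq3$ and growing $J$, we make no claim of computational efficiency.
\end{remark}

\section{Proofs}\label{proofs}
Throughout, $n$ is sufficiently large.

\subsection{Estimates for two independent diffusions}
Call a diffusion \emph{admissible} if its coefficients satisfy {\bf[A1]} and it starts at some time $s_0\in[0,1/2]$ from an arbitrary law. Let $\varphi_t$ be the flow of its drift. By \cite[Theorem 1.2(i) and Remark 1.3]{MPZ} (see also \cite{DM}), its transition density satisfies
\[
C^{-1}t^{-d/2}e^{-C|y-\varphi_t(x)|^2/t}\leq p_t(x,y)\leq Ct^{-d/2}e^{-|y-\varphi_t(x)|^2/(Ct)}\qquad(0<t\leq2).
\]
Since $\varphi_t$ is uniformly bi-Lipschitz and $|\varphi_t(0)|\leq C$, it follows that
\begin{equation}\label{dens}
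p_t(x,y)\leq Ct^{-d/2},\qquad\int p_t(x,y)\,dx\leq C,\qquad\inf_{t\in[1/2,2],\ |x|,|y|\leq R}p_t(x,y)\geq c_R.
\end{equation}
In particular, at each time in $[1,2]$ an admissible diffusion has a density bounded by $C$.

\begin{lemma}\label{sob}
Let $X$ be admissible and $T_X\phi=\int_1^2\phi(X_s)\,ds$. Then $\E[(T_X\phi)^2]\leq C\|\phi\|_{H^{-1}}^2$ for every $\phi\in L^2(\R^d)$.
\end{lemma}
\begin{proof}
The map $T_X$ is continuous from $L^2(\R^d)$ to $L^2(\PP)$, so we may take $\phi\in C_c^\infty$. We may also take $b$ bounded, by composing it with the projection onto a large ball, which preserves {\bf[A1]}, and letting the radius tend to infinity.

Write the generator as $\mathcal Lq=\frac12\Div(a\nabla q)+(b-\frac12\Div a)\cdot\nabla q$. Since
\[
\Bigl|\int(b\cdot\nabla q)q\Bigr|=\frac12\Bigl|\int(\Div b)q^2\Bigr|\leq C\|q\|_{L^2}^2,
\]
there is $k=k(d,L)$ such that $\langle(k-\mathcal L)q,q\rangle\geq c\|q\|^2_{H^1}$. The Lax--Milgram theorem gives a solution of $(k-\mathcal L)q=\phi$ with $\|q\|_{H^1}\leq C\|\phi\|_{H^{-1}}$. By interior regularity \cite[Theorems 8.8 and 9.19]{GT}, $q\in C^2$. It\^o's formula yields
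\[
T_X\phi=k\int_1^2q(X_s)\,ds+q(X_1)-q(X_2)+\int_1^2\nabla q(X_s)^\top a(X_s)^{1/2}dW_s.
\]
By the density bound, each term on the right has second moment at most $C\|q\|_{H^1}^2$.
\end{proof}

For a functional $V=V(X,Y)$ of two independent processes, let $\|V\|_2=(\E V^2)^{1/2}$ and
\[
\|V\|_\square=\sup_{|f_1|,|f_2|\leq1}\bigl|\E[Vf_1(X)f_2(Y)]\bigr|.
\]
The next lemma expresses the cancellation in the matching bias.

\begin{lemma}\label{comm}
Let $X,Y$ be independent and admissible, let $0<\varrho\leq1$, and let $w$ be $L$-Lipschitz. Set
\[
\Phi(x,y)=\chi(x)\chi(y)K_\varrho(x-y)\{w(x)-w(y)\},\qquad V=\int_1^2\!\!\int_1^2\Phi(X_s,Y_t)\,ds\,dt.
\]
Then $\|V\|_\square\leq C\varrho^2$ and $\|V\|_2\leq C\varrho^2\kappa(\varrho)^{1/2}$.
\end{lemma}
\begin{proof}
Assume that $w(0)=0$. Regard $\Phi$ as an integral operator on $L^2(\R^d)$, and let $\Lambda=(1-\Delta)^{-1/2}$. We have $V=(T_X\otimes T_Y)\Phi$, as is seen by approximating $\Phi$ in $L^2(\R^{2d})$ by sums of products. Hence $\E[Vf_1f_2]=\langle T_X^*f_1,\Phi T_Y^*f_2\rangle$, and Lemma \ref{sob} gives
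\[
\|V\|_\square\leq C\|\Lambda\Phi\Lambda\|_{\rm op},\qquad\|V\|_2\leq C\|\Lambda\Phi\Lambda\|_{\rm HS}.
\]
Let $K$ denote convolution with $K_\varrho$, and let $[F,K]=FK-KF$ for a multiplier $F$. Then
\[
\Phi=[\chi w,K]\chi-[\chi,K]\chi w.
\]
For $F\in\{\chi,\chi w\}$, the norms of $F$ in $W^{1,\infty}$ and $H^1$ are at most $C$. In particular, $\|\Lambda^{-1}F\Lambda\|_{\rm op}\leq C$. It therefore suffices to bound $\Lambda[F,K]\Lambda$.

For $p,q\in H^1$, antisymmetry gives
\[
\langle p,[F,K]q\rangle=\frac12\iint K_\varrho(x-y)\{F(x)-F(y)\}\bigl[\{p(x)-p(y)\}q(y)-p(y)\{q(x)-q(y)\}\bigr]dx\,dy.
\]
Since $\|p(\cdot+x)-p\|_{L^2}\leq|x|\|\nabla p\|_{L^2}$, this is at most $C\varrho^2\|p\|_{H^1}\|q\|_{H^1}$ in absolute value. This proves the first bound.

In Fourier variables, the kernel of $[F,K]$ is a constant multiple of $\hat F(\xi-\xi')\{k(\xi')-k(\xi)\}$, where $k(\xi)=e^{-\varrho^2|\xi|^2/2}$. For $|\xi'|\leq|\xi|$,
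\[
|k(\xi')-k(\xi)|\leq\tfrac12\varrho^2(|\xi|^2-|\xi'|^2)k(\xi')\leq\varrho^2|\xi|\,|\xi-\xi'|\,k(\xi').
\]
By symmetry in $\xi$ and $\xi'$, we obtain
\[
\|\Lambda[F,K]\Lambda\|_{\rm HS}^2\leq C\varrho^4\|\nabla F\|_{L^2}^2\int\frac{k(\xi')^2}{1+|\xi'|^2}\,d\xi'\leq C\varrho^4\kappa(\varrho).\qedhere
\]
\end{proof}

Let $\gamma(\varrho)$ equal $1$ for $d\leq3$, $\log(e/\varrho)$ for $d=4$, and $\varrho^{4-d}$ for $d\geq5$.

\begin{lemma}\label{mom}
Let $X,Y$ be independent and admissible, let $0<\varrho\leq1$, and let $m\geq\varrho^{-2}$ be an integer. With $s,t$ running over $\{1+i/m\mid0\leq i<m\}$, set
\[
\mu_Y(x)=\frac1m\sum_t\chi(Y_t)K_\varrho(x-Y_t),\qquad A=\frac1m\sum_s\chi(X_s)\mu_Y(X_s).
\]
Then $\E\mu_Y(x)\leq C$ for all $x$, and $\E\mu_Y(x)\geq c_R\PP(|Y_{s_0}|\leq R)$ for $|x|\leq R$. Moreover,
\[
\E\|\mu_Y\|_{L^2}^2\leq C\kappa(\varrho),\qquad\E A^2\leq C\gamma(\varrho).
\]
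\end{lemma}
\begin{proof}
The bounds on $\E\mu_Y$ follow from \eqref{dens}. So does
\[
\E\|\mu_Y\|_{L^2}^2\leq\frac1{m^2}\sum_{t,t'}\E K_{\sqrt2\varrho}(Y_t-Y_{t'})\leq\frac C{m^2}\sum_{t,t'}(\varrho^2+|t-t'|)^{-d/2}\leq C\kappa(\varrho),
\]
where the sum is comparable to an integral because $1/m\leq\varrho^2$. In the same way, the last bound follows once we show that
\[
\E[K_\varrho(X_s-Y_t)K_\varrho(X_{s'}-Y_{t'})]\leq C(\varrho^2+|s-s'|+|t-t'|)^{-d/2}.
\]
Assume that $s\leq s'$. If $t\leq t'$, condition on $(X_s,Y_t)$ and apply \eqref{dens} to the second factor. The first factor has mean at most $C$.

If $t>t'$, bound the density of $Y_{t'}$ by $C$. The expectation is then at most $C\sup_x(P^X_{s'-s}KP^Y_{t-t'}K)(x,x)$, where $P^X$ and $P^Y$ are the transition kernels and $P^X_0$ is the identity. All row and column integrals of these four kernels are at most $C$. Their composition is therefore bounded by $C$ times the smallest of their suprema, which gives the claim.
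\end{proof}

\subsection{Upper bounds}
We treat the choice {\bf(c)} on $\mathcal P^{\rm c}(\delta_n)$ and the choice {\bf(a)} on $\mathcal P^{\rm a}(\delta_n)$ together, under the hypotheses of Theorem \ref{upper} and Theorem \ref{arb}(i). All estimates are uniform over the class.

Let $j\neq k$, $X=X_j$, $Y=X_k$, $g=z_j$ and $g'=z_k$. With $\bar v=(v_g+v_{g'})/2$, we have
\begin{equation}\label{split}
v_g(x)-v_{g'}(y)=\tfrac12\{(v_g-v_{g'})(x)+(v_g-v_{g'})(y)\}+\{\bar v(x)-\bar v(y)\}.
\end{equation}
Define $A^\theta_{jk}$ by replacing $Q_{j,i}-Q_{k,i'}$ in \eqref{U} by $1$. Define $U^{\circ,\theta}_{jk}$ by replacing it by the first term on the right of \eqref{split}, evaluated at $(X_{t_i},Y_{t_{i'}})$. Let $A$ and $U^\circ$ be the $\omega$-averages, with zero diagonals, and let $N=U-U^\circ$. Then $A$ is symmetric and nonnegative, $U^\circ$ is antisymmetric, and
\begin{equation}\label{signal}
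U^\circ_{jk}=0\quad\text{if }z_j=z_k,\qquad U^\circ_{jk}\geq\delta_nA_{jk}\quad\text{if }z_j>z_k.
\end{equation}

For a window with $\omega_\theta>0$, we use the scaling
\[
\tilde X_s=\theta^{-1/2}X_{\theta s},\qquad\tilde Y_s=\theta^{-1/2}Y_{\theta s},\qquad\varrho_\theta=\rho/\sqrt\theta\leq1,\qquad m=n\theta\geq\varrho_\theta^{-2}.
\]
It turns $A^\theta_{jk}$ into the variable $A$ of Lemma \ref{mom}. Let $(\F_t)$ be the filtration of $(X,Y)$. The scaled processes are independent and admissible, also conditionally on $\F_t$ for any $t\leq\theta/2$. Under both choices $\E|\tilde X_0|^2\leq8L$, so that
\begin{equation}\label{sup}
\E\sup_{s\leq2}|\tilde X_s|^2\leq C,\qquad\E|\tilde X_s-\tilde X_{s'}|\leq C|s-s'|^{1/2}.
\end{equation}
If $\theta'<\theta$ in $\Theta$, then $2\theta'\leq\theta/2$. Hence, for $\F_{2\theta}$-measurable variables $\Xi^\theta$, the differences $\Xi^\theta-\E[\Xi^\theta|\F_{\theta/2}]$ are orthogonal, and
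\begin{equation}\label{orth}
\Bigl\|\sum_\theta\omega_\theta\Xi^\theta\Bigr\|_2\leq\sum_\theta\omega_\theta\bigl\|\E[\Xi^\theta|\F_{\theta/2}]\bigr\|_\infty+\Bigl(\sum_\theta\omega_\theta^2\|\Xi^\theta\|_2^2\Bigr)^{1/2}.
\end{equation}

For a matrix $N$, let $\|N\|_*=\max|\sum_{j,k}s_js'_kN_{jk}|$, where the maximum is over $s_j,s'_k\in[-1,1]$. The following is a version of the sampling lemma for the cut norm \cite{AFKK,RV}. Its proof is in Appendix \ref{appcut}.

\begin{lemma}\label{cut}
Let $X_1,\ldots,X_p$ be copies of $X$ and $Y_1,\ldots,Y_q$ copies of $Y$, all independent, with $p,q\leq J$. Then
\[
\E\bigl\|(V(X_j,Y_k))_{j,k}\bigr\|_*\leq J^2\|V\|_\square+4J^{3/2}\|V\|_2.
\]
\end{lemma}

\begin{proposition}\label{noise}
$J^{-2}\E\|N\|_*=o(\lambda_n)$.
\end{proposition}
\begin{proof}
Write $Q_{j,i}=v_g(X_{t_i})+\varepsilon_{j,i}+e_{j,i}$, where $\varepsilon_{j,i}=Q_{j,i}-\E[Q_{j,i}|\F_{t_i}]$. It\^o's formula and the usual moment bounds for increments give
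\[
\E[\varepsilon_{j,i}^2|\F_{t_i}]\leq C(1+|X_{t_i}|)^4,\qquad|e_{j,i}|\leq Cn^{-1/2}(1+|X_{t_i}|)^2.
\]
Below, these polynomial factors are absorbed by $\chi(X_{t_i}/\sqrt\theta)$. By \eqref{split},
\[
U^\theta_{jk}-U^{\circ,\theta}_{jk}=V^\theta+Z^\theta+D^\theta.
\]
Here $V^\theta$ is $\sqrt\theta$ times the variable $V$ of Lemma \ref{comm} for $\tilde X$, $\tilde Y$, $\varrho_\theta$ and $w(x)=\theta^{-1/2}\bar v(\sqrt\theta x)$. The term $Z^\theta$ collects the $\varepsilon$'s. The term $D^\theta$ collects the $e$'s and the difference between $V^\theta$ and its Riemann sum.

The integrals $\int|\nabla_x\Phi(x,y)|\,dy$ and $\int|\nabla_y\Phi(x,y)|\,dx$ are at most $C$. By independence, the density bound and \eqref{sup}, the Riemann error has $L^1$ norm at most $C\sqrt\theta\,m^{-1/2}=Cn^{-1/2}$. Lemma \ref{mom} gives the same bound for the terms containing the $e$'s. Thus
\begin{equation}\label{D}
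\E|D^\theta|\leq Cn^{-1/2}\leq C\rho^2.
\end{equation}

The part of $Z^\theta$ that comes from $X$ is
\[
Z_X^\theta=\frac1m\sum_{i=m}^{2m-1}\varepsilon_{j,i}\,\chi(\tilde X_{i/m})\,\mu_{\tilde Y}(\tilde X_{i/m}).
\]
Given $Y$, this is a sum of martingale differences. Hence $\E[Z^\theta_X|\F_{\theta/2}]=0$ and
\[
\|Z_X^\theta\|_2^2\leq Cm^{-1}\E\|\mu_{\tilde Y}\|_{L^2}^2\leq Cm^{-1}\kappa(\varrho_\theta).
\]
Multiplying by $f_2(Y)$ and integrating out $Y$ replaces $\mu_{\tilde Y}$ by a deterministic function bounded by $C$. Hence $\|Z_X^\theta\|_\square\leq Cm^{-1/2}$. The part that comes from $Y$ is handled in the same way.

Since $m^{-1/2}\leq\rho^2\theta^{-1/2}=\sqrt\theta\varrho_\theta^2$, these bounds and Lemma \ref{comm} show that $\Xi^\theta=V^\theta+Z^\theta$ satisfies
\begin{equation}\label{Xi}
\|\Xi^\theta\|_\square+\bigl\|\E[\Xi^\theta|\F_{\theta/2}]\bigr\|_\infty\leq C\rho^2\theta^{-1/2},\qquad\|\Xi^\theta\|_2\leq C\rho^2\theta^{-1/2}\kappa(\varrho_\theta)^{1/2}.
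\end{equation}

Let $I$ be a uniformly random subset of $\{1,\ldots,J\}$. As $N$ has zero diagonal, $\|N\|_*$ is at most four times the average over $I$ of $\|(N_{jk})_{j\in I,k\notin I}\|_*$. Split the latter matrix into at most $M^2$ blocks according to the labels. On each block, apply Lemma \ref{cut} to $\sum\omega_\theta\Xi^\theta$ and bound $\sum\omega_\theta D^\theta$ entrywise. By \eqref{orth}--\eqref{Xi}, we get $J^{-2}\E\|N\|_*\leq C\eta$, where
\[
\eta=\rho^2\sum_\theta\omega_\theta\theta^{-1/2}+\rho^2\Bigl(\frac1J\sum_\theta\omega_\theta^2\theta^{-1}\kappa(\varrho_\theta)\Bigr)^{1/2}.
\]

Consider the choice {\bf(c)}, and write $u=u(r)$.
\begin{itemize}
\item For $d\leq3$, we have $\omega_\theta\leq8\theta$ and $\kappa(\varrho_\theta)\leq\kappa(r)$, so $\eta\lesssim r^2u^{-1/2}$.
\item For $d=4$, we have $\theta_-\asymp u\leq Jr^2$, and the number of windows used is $\ell\asymp\log(e/u)$. Thus $\eta\lesssim r^2\ell^{-1}u^{-1/2}+r^2(J\ell r^2)^{-1/2}\lesssim r^2(u\ell)^{-1/2}$.
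\item For $d\geq5$, we have $\theta_-\asymp\tau(r)$ and $\kappa(\varrho_{\theta_-})\lesssim J$, so $\eta\lesssim r^2\tau(r)^{-1/2}$.
\end{itemize}
In each case $\eta\lesssim\delta_n^{\rm c}=o(\lambda_n)$.

Under the choice {\bf(a)}, $\eta\lesssim\rho^2\{1+\kappa(\rho)/J\}^{1/2}$. This is $O(\delta_n^{\rm a})$ unless $d=5$ and $\rho=(\lambda_n/J)^{1/2}$. In that case $\eta/\lambda_n\lesssim J^{-1}+(J\lambda_n)^{-3/4}\to0$.
\end{proof}

For $g\neq z_j$, let $\bar A_{j,g}=|S_g|^{-1}\sum_{k\in S_g}A_{jk}$. This measures the overlap of path $j$ with cluster $g$.

\begin{proposition}\label{overlap}
We have $\E\bar A_{j,g}^2\leq C$ and
\[
\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\ \sup\PP(\bar A_{j,g}<\epsilon)=0,
\]
where the supremum is over the class, $j$ and $g\neq z_j$.
\end{proposition}
\begin{proof}
Fix $k\in S_g$. Lemma \ref{mom} and \eqref{orth} give
\begin{equation}\label{A2}
\E A_{jk}^2\leq C\Upsilon,\qquad\Upsilon=1+\sum_\theta\omega_\theta^2\gamma(\varrho_\theta).
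\end{equation}
For $d\leq3$, we have $\Upsilon\leq2$. Under {\bf(c)} with $d\geq4$, we have $\theta_-\leq4J^{2/(d-2)}r^2$. This yields $\Upsilon\lesssim J^{(d-4)/(d-2)}$ for $d\geq5$. For $d=4$, it yields
\begin{equation}\label{g4}
\gamma(\varrho_{4^l\theta_-})\lesssim l+\log(eJ),
\end{equation}
and so $\Upsilon\lesssim\log(eJ)$. Under {\bf(a)}, $\Upsilon/J$ is at most a constant times $(\log n)/J$, $(J\lambda_n)^{-1/2}$ and $J^{-2/(d-2)}$ for $d=4$, $d=5$ and $d\geq6$, respectively. In all cases $\Upsilon/J\leq C$, and $\Upsilon/J\to0$ if $J\to\infty$.

Let $m_j=\E[A_{jk}|X_j]$, which is at most $C$ by Lemma \ref{mom}. Given $X_j$, the summands of $\bar A_{j,g}$ are i.i.d. Hence $\E(\bar A_{j,g}-m_j)^2\leq C\Upsilon/J$, which proves the first claim. For the second, we may pass to a subsequence along which $J$ either tends to infinity or is constant.

\emph{Case 1: $J\to\infty$.} Let $R$ be large, and call $\theta$ good if $\sup_{s\leq2}|\tilde X_s|\leq R$. For a good window, Lemma \ref{mom} gives $\E[A^\theta_{jk}|X_j]\geq c_R$. By \eqref{sup} and Markov's inequality, the good windows have total weight at least $1/2$ with probability at least $1-CR^{-2}$. On this event $m_j\geq c_R/2$. Since $\bar A_{j,g}-m_j\to0$ in $L^2$, the claim follows.

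\emph{Case 2: $J$ is constant.} The choice is then {\bf(c)}, and we let constants depend on $J$. It suffices to prove the claim for $A_{jk}$. If $d\geq5$, then $\varrho_{\theta_-}\geq c$. Thus $A_{jk}\geq c_R$ whenever both scaled paths stay in the ball of radius $R$, and \eqref{sup} gives the claim.

If $d\leq4$, fix an integer $p$ and define blocks of windows $\Theta_1,\ldots,\Theta_p$ by
\[
\Theta_i=\{4^{-i}\theta_+\}\quad(d\leq3),\qquad\Theta_i=\{4^l\theta_-\mid2^{-i}\ell\leq l<2^{1-i}\ell\}\quad(d=4).
\]
For large $n$, each block has weight at least $c4^{-p}$. Let $\theta_i=\min\Theta_i$, and let $A^{(i)}$ be the unweighted average of $A_{jk}^\theta$ over $\Theta_i$. The argument for \eqref{A2}, applied conditionally and combined with \eqref{g4}, gives $\E[(A^{(i)})^2|\F_{\theta_i/2}]\leq C$. On the event
\[
E_i=\{|X_{\theta_i/2}|\vee|Y_{\theta_i/2}|\leq R\sqrt{\theta_i}\},
\]
the lower bound in \eqref{dens} gives $\E[A^{(i)}|\F_{\theta_i/2}]\geq c_R$. By the Paley--Zygmund inequality, there is $\pi_R\in(0,1)$, not depending on $i$ or $p$, such that
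\[
\PP(A^{(i)}\geq c_R/2\mid\F_{\theta_i/2})\geq\pi_R\quad\text{on }E_i.
\]
Conditioning successively in the order of time, we find
\[
\E\prod_{i=1}^p\one_{\{A^{(i)}<c_R/2\}}(1-\pi_R)^{-\one_{E_i}}\leq1.
\]
By \eqref{sup}, at least half of the $E_i$ occur with probability at least $1-CR^{-2}$. Therefore
\[
\PP(A_{jk}<c4^{-p}c_R/2)\leq CR^{-2}+(1-\pi_R)^{p/2}.
\]
Choosing first $R$ and then $p$ large proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{upper} and Theorem \ref{arb}(i)}]
Take any sequence of models in the class, and set
\[
\mathcal W=\frac1{J^2}\sum_{z_j>z_k,\ \hat z_j\leq\hat z_k}A_{jk}.
\]
By \eqref{signal}, the contribution of $U^\circ$ to $J^2\mathbf H_n(\zeta)$ is $\sum_{z_j>z_k}U^\circ_{jk}\operatorname{sgn}(\zeta_j-\zeta_k)$. The contribution of $N$ is at most $M\|N\|_*$ in absolute value. Since $\mathbf H_n(\hat z)-\lambda_n\hat G_n\geq\mathbf H_n(z)-\lambda_nG^*$, Proposition \ref{noise} gives
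\[
\delta_n\mathcal W+\lambda_n(\hat G_n-G^*)\leq2MJ^{-2}\|N\|_*=o_p(\lambda_n).
\]
With probability tending to one, therefore, $\hat G_n\leq G^*$ and $\mathcal W\leq M\lambda_n/\delta_n\to0$.

Let $S_g^-=\{j\in S_g\mid\hat z_j<g\}$. We show by induction that $|S_g^-|=o_p(J)$, starting from $S_1^-=\emptyset$. Every pair with $j\in S_{g+1}^-$ and $k\in S_g\setminus S_g^-$ is counted in $\mathcal W$. Hence
\[
\frac\alpha J\sum_{j\in S_{g+1}^-}\bar A_{j,g}\leq\mathcal W+\frac1J\sum_{k\in S_g^-}\bar A_{k,g+1}\leq\mathcal W+\Bigl(\frac{|S_g^-|}J\Bigr)^{1/2}\Bigl(\frac1J\sum_{k\in S_g}\bar A_{k,g+1}^2\Bigr)^{1/2}=o_p(1)
\]
by the induction hypothesis and Proposition \ref{overlap}. For every $\epsilon>0$, it follows that
\[
|S_{g+1}^-|\leq\bigl|\{j\in S_{g+1}\mid\bar A_{j,g}<\epsilon\}\bigr|+o_p(J).
\]
Letting $\epsilon\downarrow0$ and using Proposition \ref{overlap} again completes the induction.

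The same argument, run downwards, applies to $S_g^+=\{j\in S_g\mid\hat z_j>g\}$, because $S_{G^*}^+=\emptyset$ when $\hat G_n\leq G^*$. Thus the proportion of wrong labels tends to zero in probability, and hence in mean. In particular, with probability tending to one some $j$ has $\hat z_j=G^*$, which forces $\hat G_n\geq G^*$.
\end{proof}

\subsection{Lower bounds}
Let $\nu$ be either the unit mass at $0$ or the uniform law on the unit ball. Write $\tau_\nu=\tau$ in the first case and $\tau_\nu=u$ in the second. Let $B_1,\ldots,B_J$ be independent Brownian motions with initial law $\nu$, and set $\Gamma=\bigcup_{j\geq2}B_j[0,2]$. The following first-moment estimate is of a classical kind; cf.\ \cite{La}.

\begin{lemma}\label{saus}
For every $k\geq1$ there is $C_k$ such that, for $0<\rho\leq1$,
\[
\E\int_0^3\one_{\{\dist(B_{1,s},\Gamma)\leq k\rho\}}\,ds\leq C_k\tau_\nu(\rho).
\]
\end{lemma}
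\begin{proof}
In this proof constants may depend on $k$. Let $\mathcal G$ be the mean occupation density of $B_j$ on $[0,3]$, so that $\int\mathcal G=3$. If $B_j$ comes within $k\rho$ of $x$ by time $2$, the expected time that it spends within $2k\rho$ of $x$ during the next unit of time is at least
\[
c\int_0^1(1\wedge\rho^ds^{-d/2})\,ds\geq c\rho^d\kappa(\rho).
\]
By the strong Markov property,
\[
\PP\bigl(\dist(x,B_j[0,2])\leq k\rho\bigr)\leq\frac C{\rho^d\kappa(\rho)}\int_{|y-x|\leq2k\rho}\mathcal G(y)\,dy.
\]
For uniform $\nu$ we have $\mathcal G\leq C$, and a union bound over $j\geq2$ proves the lemma.

For the unit mass, $\mathcal G(x)\leq C\kappa(|x|\wedge1)$. The last probability is then at most $C\kappa(|x|\wedge1)/\kappa(\rho)$, this bound being trivial for $|x|\leq4k\rho$. With $u=u(\rho)$, the expectation in the lemma is therefore at most
\[
Cu+C\int_0^1\kappa(s)\{1\wedge u\kappa(s)\}s^{d-1}ds.
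\]
For $d\leq3$, this is $O(u)$ because $\kappa(s)^2s^{d-1}$ is integrable. For $d\geq4$, splitting the integral at $s=u^{1/(d-2)}$ gives $O(\tau(\rho))$.
\end{proof}

Let $P^v(x,\cdot)$ be the transition law over time $1/n$ of $dX_t=v(X_t)^{1/2}dW_t$, where $v$ is scalar. The next lemma is proved in Appendix \ref{apphel}.

\begin{lemma}\label{hel}
Let $v,q\in C^4(\R^d)$ satisfy $|\nabla^kv|+|\nabla^kq|\leq C_1n^{k/2}$ for $0\leq k\leq4$, and suppose that $1/2\leq v+\vartheta q\leq2$ for $0\leq\vartheta\leq\delta$. Then
\[
\sup_x\Hel\bigl(P^v(x,\cdot),P^{v+\delta q}(x,\cdot)\bigr)\leq C_2\delta,
\]
where $C_2$ depends only on $d$ and $C_1$.
\end{lemma}

We now define the prior. Let $\psi$ be the tensor-product cardinal B-spline of order six. It is nonnegative, of class $C^4$ and supported on $[0,6]^d$. For $\rho_l=2^{-l}$ and $k\in\mathbb Z^d$, put $\psi_{l,k}(x)=\psi(x/\rho_l-k)$. Then
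\begin{equation}\label{spline}
\sum_k\psi_{l,k}=1,\qquad\psi_{l,k}=\sum_{k'}\pi_{k'-2k}\psi_{l+1,k'},
\end{equation}
where the coefficients $\pi$ are nonnegative and $\sum_k\pi_{k'-2k}=1$ for every $k'$.

Choose a finest level $l_*\geq0$ with $\rho_*:=\rho_{l_*}\geq r$, and positive weights with $\sum_{l\leq l_*}\beta_l\leq c_0$. Let the $\xi_{l,k}$ be i.i.d.\ with density $\cos^2(\pi x/2)$ on $[-1,1]$, independent of the $B_j$, and set
\[
f=\sum_{l=0}^{l_*}\beta_l\rho_l\sum_k\xi_{l,k}\psi_{l,k}.
\]
We fix $c_0=c_0(d)$ so small that $|f|\leq1/4$ and $|\nabla f|\leq1$. For $\delta\leq1/4$, take
\[
b_1=b_2=0,\qquad a_1=(1+f)\mathbb I_d,\qquad a_2=(1+f+\delta)\mathbb I_d,\qquad\nu_1=\nu_2=\nu.
\]
Then {\bf[A1]} and {\bf[A3]} hold. For $z\in\{1,2\}^J$, let $\bar\PP_z$ be the law of the observations, averaged over $\xi$.

\begin{proposition}\label{tv}
If $z$ and $z'$ differ in one coordinate, then
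\[
\TV(\bar\PP_z,\bar\PP_{z'})\leq C\delta\Bigl(\sum_{l=0}^{l_*}\frac{\tau_\nu(\rho_l)}{\beta_l^2\rho_l^4}\Bigr)^{1/2}+C\min\Bigl\{\delta\sqrt{n\tau_\nu(\rho_*)},\ \frac{\tau_\nu(\rho_*)}{\rho_*^2}\Bigr\}+Ce^{-c\sqrt n}.
\]
\end{proposition}
\begin{proof}
We may assume that the coordinate is the first. We realize a path with local variance $v\in[1/2,2]$ by running $B_j$ at the inverse of the clock $s\mapsto\int_0^sv(B_{j,t})^{-1}dt$. On $[0,1]$ this path stays in $B_j[0,2]$, and it depends on $v$ only through the restriction of $v$ to that set. Note that these sets are independent of $\xi$.

\emph{Step 1: a function that vanishes on the other paths.} Call $(l,k)$ \emph{free} if $\supp\psi_{l,k}\cap\Gamma=\emptyset$, and \emph{tied} otherwise. As in the construction of hierarchical splines \cite{VGJS}, put $c_{0,k}=1$ and use \eqref{spline} recursively to write
\[
\sum_{k:\,(l,k)\text{ tied}}c_{l,k}\psi_{l,k}=\sum_kc_{l+1,k}\psi_{l+1,k}.
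\]
Then $0\leq c_{l,k}\leq1$. If $l\geq1$ and $c_{l,k}>0$, the support of $\psi_{l,k}$ lies in that of a tied spline of level $l-1$, hence within $C\rho_l$ of $\Gamma$. Define
\[
h=\sum_{l\leq l_*}\ \sum_{k:\,(l,k)\text{ free}}c_{l,k}\psi_{l,k},\qquad\text{so that}\qquad1-h=\sum_{k:\,(l_*,k)\text{ tied}}c_{l_*,k}\psi_{l_*,k}.
\]
The function $h$ depends only on $\Gamma$, takes values in $[0,1]$ and vanishes on $\Gamma$.

Let $\mathcal N_l$ be the number of $k$ such that $c_{l,k}>0$ and $\supp\psi_{l,k}$ meets $B_1[0,2]$. After hitting such a support, $B_1$ stays within $\rho_l$ of it for time $\rho_l^2$ with probability at least $c$. These neighborhoods have bounded overlap, so Lemma \ref{saus} gives
\begin{equation}\label{count}
\E\mathcal N_l\leq C\tau_\nu(\rho_l)\rho_l^{-2}.
\end{equation}
For $l=0$ we use instead that the total time is $3$ and that $\tau_\nu(1)=1$.

Let $\PP^{(0)}$, $\PP^{(h)}$ and $\PP^{(1)}$ be the laws of the observations when the first path has local variance $1+f$, $1+f+\delta h$ and $1+f+\delta$, respectively, and the other paths are unchanged. We must bound $\TV(\PP^{(0)},\PP^{(1)})$.

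\emph{Step 2: the prior absorbs $\delta h$.} Condition on $B_1,\ldots,B_J$. The observations are then a function of $\xi$, which still has its prior law. Let $h'$ be the sum of those terms of $h$ whose supports meet $B_1[0,2]$. Then $h'=h$ on $B_1[0,2]$ and $h'=0$ on $\Gamma$. Hence the observations under $\PP^{(h)}$ arise from those under $\PP^{(0)}$ on replacing $f$ by $f+\delta h'$ in \emph{all} the paths.

At level $l$, this replacement shifts at most $\mathcal N_l$ of the $\xi_{l,k}$, each by at most $\delta/(\beta_l\rho_l)$. The square root of the density of $\xi_{l,k}$ belongs to $H^1(\R)$, so a shift by $x$ costs at most $Cx^2$ in squared Hellinger distance. Subadditivity of $\Hel^2$ over products and Jensen's inequality give
\[
\TV(\PP^{(0)},\PP^{(h)})\leq C\delta\Bigl(\sum_l\frac{\E\mathcal N_l}{\beta_l^2\rho_l^2}\Bigr)^{1/2}.
\]
By \eqref{count}, this is bounded by the first term in the proposition.

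\emph{Step 3: the remainder $\delta(1-h)$ is rarely observed.} The two paths defining $\PP^{(h)}$ and $\PP^{(1)}$ coincide if $\mathcal N_{l_*}=0$. Thus $\TV(\PP^{(h)},\PP^{(1)})\leq C\tau_\nu(\rho_*)\rho_*^{-2}$.

For the other bound, condition on $\xi$ and $B_2,\ldots,B_J$. The observations of the first path then form a Markov chain with kernel $P=P^{1+f+\delta}$ or $P'=P^{1+f+\delta h}$. For two chains with the same initial law, the inequality of Kabanov et al.\ \cite{KLS} bounds the total variation distance by
\[
C\Bigl\{\sum_{i<n}\E\Hel^2\bigl(P(X_{t_i},\cdot),P'(X_{t_i},\cdot)\bigr)\Bigr\}^{1/2},
\]
where $X$ is the chain with kernel $P$.

For $k\leq4$ we have $|\nabla^kf|+|\nabla^kh|\leq C\rho_*^{-k}\leq Cn^{k/2}$. Lemma \ref{hel} therefore bounds the squared distance by $C\delta^2$ at every state. Let $O$ be the $\rho_*$-neighborhood of $\supp(1-h)$. For $x\notin O$, the two coefficients agree on the ball of radius $\rho_*$ about $x$. The squared distance is then at most twice the probability of leaving this ball by time $1/n$, which is at most $Ce^{-c\sqrt n}$.

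With conditional probability at least $1/2$, the path stays within $\rho_*$ of $X_{t_i}$ on $[t_i,t_{i+1}]$. Removing the conditioning and using the time change and Lemma \ref{saus}, we obtain
\[
\sum_{i<n}\PP(X_{t_i}\in O)\leq2n\,\E\int_0^1\one_{\{\dist(X_t,\Gamma)\leq C\rho_*\}}dt\leq Cn\tau_\nu(\rho_*).
\]
Jensen's inequality now gives $\TV(\PP^{(h)},\PP^{(1)})\leq C\delta\sqrt{n\tau_\nu(\rho_*)}+Ce^{-c\sqrt n}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
Let $\nu$ be the unit mass at $0$, let $\delta=\delta_n$, and let $\epsilon_n$ be the bound in Proposition \ref{tv}. The definition of $\tau$ implies that
\begin{equation}\label{growth}
\tau_\nu(\rho')\leq(\rho'/\rho)^3\tau_\nu(\rho)\qquad(0<\rho\leq\rho'\leq1).
\end{equation}
With $\beta_l=c(\rho_*/\rho_l)^{1/4}$, we therefore have
\begin{equation}\label{geom}
\sum_l\frac{\tau_\nu(\rho_l)}{\beta_l^2\rho_l^4}\leq C\frac{\tau_\nu(\rho_*)}{\rho_*^4}\sum_l\Bigl(\frac{\rho_*}{\rho_l}\Bigr)^{1/2}\leq C\frac{\tau_\nu(\rho_*)}{\rho_*^4}.
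\end{equation}
Taking $\rho_*\in[r,2r)$ gives $\epsilon_n\leq C\delta_n\sqrt{n\tau_\nu(r)}+o(1)\to0$.

Draw $z$ uniformly among the vectors in $\{1,2\}^J$ with exactly $\lfloor J/2\rfloor$ ones. All of them satisfy {\bf[A2]}. Fix $j$. Given $z_j=1$, exchanging $z_j$ with a uniformly chosen label equal to $2$ produces the conditional law of $z$ given $z_j=2$. The laws of the observations given $z_j=1$ and given $z_j=2$ are thus within $2\epsilon_n$ in total variation. Hence any estimator of $z_j$ has Bayes error at least $(1-2\epsilon_n)\lfloor J/2\rfloor/J$. Averaging over $j$ proves \eqref{lb}.

Finally, $\bar\PP_{(1,\ldots,1)}$ is a mixture of models with $G^*=1$, and it is within $J\epsilon_n$ of every $\bar\PP_z$. This proves the statement about tests.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{arb}(ii)}]
Let $\nu$ be uniform on the unit ball, so that $\tau_\nu=u$. By the preceding proof, it suffices to arrange that $\epsilon_n\to0$.

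For $d\leq5$, \eqref{growth} and \eqref{geom} remain valid. The same choice of $\rho_*$ and $\beta_l$ therefore works whenever $\delta_n^2nu(r)\to0$. Passing to subsequences, we are left with the case $d=5$ and $J\delta_n\to0$. If $(\delta_n/J)^{1/2}\leq r$, then again
\[
\delta_n^2nu(r)\leq\delta_n^2J/r\leq(J\delta_n)^{3/2}\to0.
\]
Otherwise, take $\rho_*\asymp(\delta_n/J)^{1/2}$ and use the second entry of the minimum. Since $u(\rho)\leq J\rho^3$, \eqref{geom} gives
\[
\epsilon_n\lesssim\delta_n(J/\rho_*)^{1/2}+J\rho_*+o(1)\lesssim(J\delta_n)^{3/4}+(J\delta_n)^{1/2}+o(1)\to0.
\]

For $d\geq6$, take $\rho_*\in[r,2r)$ and put $s=r\vee J^{-1/(d-2)}$, so that $\delta_n^{\rm a}=s^2$. For $r\leq\rho\leq1$,
\[
u(\rho)\rho^{-4}\leq s^{-4}\min\{(\rho/s)^{d-6},(s/\rho)^4\}.
\]
In particular, $nu(\rho_*)\leq Cs^{-4}$. If $d\geq7$, the weights $\beta_l=c\min(\rho_l/s,s/\rho_l)^{1/4}$ give $\epsilon_n\leq C\delta_n/s^2+o(1)$. If $d=6$, the weights $\beta_l=c_0/(l_*+1)$ give $\epsilon_n\leq C(\log n)^{3/2}\delta_n/s^2+o(1)$.
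\end{proof}

\begin{remark}
For $J\geq3$, consistency remains impossible if labels are scored only up to a permutation. An estimator that is consistent in this weaker sense becomes consistent once the label of one uniformly chosen process is revealed. But the exchange argument, applied to the other $J-1$ labels, still bounds the risk away from zero.
\end{remark}

\section{Appendix}
\subsection{Proof of Lemma \ref{cut}}\label{appcut}
Write $V_{jk}=V(X_j,Y_k)$, and let $\epsilon_1,\epsilon_2,\ldots$ be independent random signs. The norm in question equals $\max_s\sum_k|\sum_js_jV_{jk}|$. Given the $X_j$, symmetrization and the contraction principle \cite[Theorem 4.12]{LT} show that its mean is at most
\[
q\,\E\max_s\E_Y\Bigl|\sum_js_jV(X_j,Y)\Bigr|+2\sum_j\E\Bigl|\sum_k\epsilon_kV_{jk}\Bigr|,
\]
where $\E_Y$ integrates an independent copy of $Y$. The second term is at most $2p\sqrt q\|V\|_2$.

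The maximum in the first term equals $\sup_{|f_2|\leq1}\sum_j|\E_Y[V(X_j,Y)f_2(Y)]|$. For fixed $f_2$, each summand has mean at most $\|V\|_\square$. A second symmetrization and contraction bound the mean of the supremum by
\[
p\|V\|_\square+2\E\Bigl|\sum_j\epsilon_jV(X_j,Y)\Bigr|\leq p\|V\|_\square+2\sqrt p\|V\|_2.
\]
Combining the two bounds proves the lemma.\qed

\subsection{Proof of Lemma \ref{hel}}\label{apphel}
We use the Malliavin representation of the score, as in Gobet \cite{Go}. After scaling time by $n$ and space by $\sqrt n$, the law $P^{v+\vartheta q}(x,\cdot)$ becomes that of $F_\vartheta=Y_1$, where
\[
dY_t=\{(v+\vartheta q)(Y_t/\sqrt n)\}^{1/2}dW_t,\qquad Y_0=\sqrt n\,x.
\]
The coefficient is uniformly elliptic. It and its $\vartheta$-derivative are bounded together with their spatial derivatives up to order four, with bounds depending only on $d$ and $C_1$. By the standard estimates for such equations \cite[Sections 2.2 and 2.3]{Nu}, the following are bounded uniformly in $x$, $n$ and $\vartheta$, for every $p<\infty$: the $\mathbb D^{2,p}$ norm of $F_\vartheta-Y_0$, the $\mathbb D^{1,p}$ norm of $\partial_\vartheta F_\vartheta$, and the $L^p$ norm of the inverse of the Malliavin matrix $\Sigma_\vartheta$ of $F_\vartheta$.

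Hence the Skorokhod integral $\Xi_\vartheta$ of $(DF_\vartheta)^\top\Sigma_\vartheta^{-1}\partial_\vartheta F_\vartheta$ satisfies $\|\Xi_\vartheta\|_2\leq C_2$. For smooth $\phi$ that is bounded with bounded derivatives, integration by parts gives
\[
\partial_\vartheta\E\phi(F_\vartheta)=\E[\nabla\phi(F_\vartheta)\cdot\partial_\vartheta F_\vartheta]=\E[\phi(F_\vartheta)\Xi_\vartheta].
\]
Apply this to the positive density $p_\vartheta(y)=\E K_\epsilon(y-F_\vartheta)$. By the Cauchy--Schwarz inequality,
\[
\int\frac{(\partial_\vartheta p_\vartheta)^2}{p_\vartheta}\,dy\leq\int\E[K_\epsilon(y-F_\vartheta)\Xi_\vartheta^2]\,dy\leq C_2^2.
\]
Thus $\|\sqrt{p_\delta}-\sqrt{p_0}\|_{L^2}\leq C_2\delta/2$. The Hellinger distance is lower semicontinuous under weak convergence, so letting $\epsilon\downarrow0$ proves the lemma.\qed

\begin{thebibliography}{99}
\bibitem{AFKK} Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. \textit{Journal of Computer and System Sciences}, \textbf{67}, 212--243.
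\bibitem{DI} De Gregorio, A. and Iacus, S. M. (2010). Clustering of discretely observed diffusion processes. \textit{Computational Statistics \& Data Analysis}, \textbf{54}, 598--606.
\bibitem{DM} Delarue, F. and Menozzi, S. (2010). Density estimates for a random noise propagating through a chain of differential equations. \textit{Journal of Functional Analysis}, \textbf{259}, 1577--1630.
\bibitem{DGS} Delattre, M., Genon-Catalot, V. and Samson, A. (2016). Mixtures of stochastic differential equations with random effects: application to data clustering. \textit{Journal of Statistical Planning and Inference}, \textbf{173}, 109--124.
\bibitem{DDET} Denis, C., Dion-Blanc, C., Ella-Mintsa, E. and Tran, V. C. (2022). Nonparametric plug-in classifier for multiclass classification of S.D.E. paths. arXiv:2212.10259.
\bibitem{DEK} Dvoretzky, A., Erd\H{o}s, P. and Kakutani, S. (1950). Double points of paths of Brownian motion in $n$-space. \textit{Acta Scientiarum Mathematicarum (Szeged)}, \textbf{12}, 75--81.
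\bibitem{EM} Ella-Mintsa, E. (2025). Minimax rates of convergence for the nonparametric estimation of the diffusion coefficient from time-homogeneous SDE paths. arXiv:2501.15933.
\bibitem{FZ} Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. \textit{Journal of Applied Probability}, \textbf{30}, 790--804.
\bibitem{GHR} Geman, D., Horowitz, J. and Rosen, J. (1984). A local time analysis of intersections of Brownian paths in the plane. \textit{Annals of Probability}, \textbf{12}, 86--107.
\bibitem{GT} Gilbarg, D. and Trudinger, N. S. (2001). \textit{Elliptic Partial Differential Equations of Second Order}. Springer.
\bibitem{GY} Gloter, A. and Yoshida, N. (2026). Risk comparison theorems and application to deep learning of diffusion coefficients. arXiv:2609.13898.
\bibitem{Go} Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. \textit{Bernoulli}, \textbf{7}, 899--912.
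\bibitem{HHS} Hall, P., Huber, C. and Speckman, P. L. (1997). Covariate-matched one-sided tests for the difference between functional means. \textit{Journal of the American Statistical Association}, \textbf{92}, 1074--1083.
\bibitem{Ho} Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. \textit{Bernoulli}, \textbf{5}, 447--481.
\bibitem{KLS} Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. \textit{Probability Theory and Related Fields}, \textbf{71}, 19--35.
\bibitem{KTT} Kausik, C., Tan, K. and Tewari, A. (2022). Learning mixtures of Markov chains and MDPs. arXiv:2211.09403.
\bibitem{Ke} Kemeny, J. G. (1959). Mathematics without numbers. \textit{Daedalus}, \textbf{88}, 577--591.
\bibitem{KU} Kusano, S. and Uchida, M. (2026). Model-based clustering of diffusion processes with constant volatility coefficients using high-frequency data. arXiv:2610.37514.
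\bibitem{La} Lawler, G. F. (1991). \textit{Intersections of Random Walks}. Birkh\"auser.
\bibitem{LT} Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Springer.
\bibitem{LJPY} Lee, J., Jedra, Y., Prouti\`ere, A. and Yun, S.-Y. (2025). Near-optimal clustering in mixture of Markov chains. arXiv:2506.01324.
\bibitem{MPZ} Menozzi, S., Pesce, A. and Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \textit{Journal of Differential Equations}, \textbf{272}, 330--369. arXiv:2006.07158.
\bibitem{NN} \textit{Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks}. Preprint, arXiv:2612.43998.
\bibitem{Nu} Nualart, D. (2006). \textit{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.
\bibitem{RV} Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. \textit{Journal of the ACM}, \textbf{54}(4), Article 21.
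\bibitem{VL} Vogt, M. and Linton, O. (2015). Classification of nonparametric regression functions in heterogeneous panels. cemmap working paper CWP06/15.
\bibitem{VGJS} Vuong, A.-V., Giannelli, C., J\"uttler, B. and Simeon, B. (2011). A hierarchical approach to adaptive local refinement in isogeometric analysis. \textit{Computer Methods in Applied Mechanics and Engineering}, \textbf{200}, 3554--3567.
\end{thebibliography}
\end{document}
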